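# A Critical Scale Factor for Reproducibility in Triplet-Based Plateau Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Plateau search selects the number of trees in a Random Forest by comparing the out-of-bag scores of three nested forests whose sizes differ by a scale factor. Its stationary regime has been described under a Gaussian model for the score gaps. Nested forests share trees, however, so their scores may agree even when a forest grown from another seed would score differently.

This paper asks what stationarity certifies when no model is assumed. The answer has a sharp threshold in the scale factor: the golden ratio for the original update rule, and 2 for the symmetric modified rule. Above the threshold, two independent forests of the stationary size agree with probability bounded below, uniformly over data sets, tree algorithms, scores and tolerances. At or below the threshold, this probability can be arbitrarily small, even for out-of-bag accuracy.

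The positive result rests on an inequality of Erdős–Ko–Rado type for nested samples. The negative result rests on a universality theorem for the out-of-bag accuracy of forests of stumps. Finite-run guarantees are also derived, together with a damped rule that attains any prescribed reproducibility level below one and whose worst case is computed exactly.

## 1. Introduction

Consider a Random Forest (Breiman, 2001) trained on a fixed data set $D$, and let $S_T$ denote its out-of-bag (OOB) score with $T$ trees. Given $D$, the trees are independent and identically distributed, so $S_T$ depends on the random seed. A main reason for increasing $T$ is to remove this dependence.

The plateau search of Porvatov et al. (2026) adapts $T$ across the trials of a hyperparameter optimization (HPO) run. Each trial grows nested forests with $L=B/\mathrm{sf}$, $B$ and $R=B\cdot\mathrm{sf}$ trees, where $\mathrm{sf}>1$ is the scale factor. The two relative gaps between neighboring scores are tested against a tolerance $\varepsilon$, and the outcomes move $B$ along a geometric grid.

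Dukhovny and Lange (2026) modeled this motion as a birth–death chain. Assuming approximately Gaussian gaps with variance of order $1/B$, they derived its stationary center and spread for the original update rule and for a symmetric modification. In their model, the original rule uses about half again as many trees as the modified one, and reducing $\mathrm{sf}$ narrows the relative spread.

Porvatov et al. distinguish *convergence stability*, which compares forests of different sizes, from *reproducibility stability*, which compares forests grown from different seeds. The search measures the first and is meant to account for the second as well. In the Gaussian model a single variance constant governs both. Without that model the link is unclear, because a test may pass only on account of the trees that two forests share. This leads to the question studied here.

> Suppose that plateau search is stationary. Must a second forest of the same size, grown from a new seed, have an appreciable chance of reproducing the score?

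The answer depends on the scale factor. For the original rule, it is yes for all scores exactly when
$$\mathrm{sf}>\frac{1+\sqrt5}{2}\approx1.618 .$$
For the modified rule, it is yes for all scores exactly when $\mathrm{sf}>2$. The two values in common use therefore behave differently. Doubling carries a guarantee under the original rule but not under the modified rule, and $\mathrm{sf}=1.5$ carries none under either.

The argument has three parts. First, shared trees are shown to account for a pass probability of at most $1/\mathrm{sf}$: any excess forces agreement between independent forests. Second, arbitrary bounded nonnegative symmetric statistics are realized, up to an affine map and a small error, as OOB accuracies. The worst case is thus approached by actual Random Forests. Third, these facts are combined with the zero mean drift of a stationary chain, which gives the critical scale factor of every monotone triplet rule.

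Section 2 discusses earlier work. Section 3 states the two results on nested forests, and Section 4 applies them to the search. Section 5 considers consequences and limitations. All proofs are collected in Appendix A.

## 2. Related Work

### 2.1 Ensemble Size and Seed Stability

Latinne et al. (2001) and Oshiro et al. (2012) select the number of trees by comparing ensembles of different sizes, the latter on a doubling grid. Lange et al. (2025) measure stability directly on independently trained forests. Lopes (2019) estimates the algorithmic variance of the classification error by the bootstrap, with asymptotic guarantees under smoothness conditions.

Williams and Schuler (2026) define seed stability through the probability that two seeds give nearby outputs. They prove finite-sample bounds for bounded bagged predictions and Lipschitz functions of them, and justify an adaptive procedure asymptotically for differentiable functions. The criterion used below is a relative version of theirs. It is applied to arbitrary scores, including discontinuous ones such as accuracy.

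### 2.2 Nested Samples and Intersecting Families

The maximal correlation between partial sums of $m$ and $N$ independent, identically distributed terms is $\sqrt{m/N}$ (Dembo et al., 2001). The bound extends to symmetric statistics through the Hoeffding decomposition. It implies that two statistics without large atoms coincide with probability at most about $\sqrt{m/N}$. Theorem 1 replaces this by the optimal value $m/N$.

The extremal example is the min-hash construction of Broder (1997), which depends only on record values. Bavarian et al. (2020) study its optimality among strategies that must sample from a prescribed distribution. No such constraint is imposed here.

The proof of Theorem 1 uses the cycle method of Katona (1972) for the theorem of Erdős et al. (1961). It needs a counting form of the extension to $k$-wise intersecting families by Frankl (1976), which is then combined with the generalized Hölder inequality of Finner (1992). No novelty is claimed for these tools.

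### 2.3 Up-and-Down Designs

A walk that moves along a grid in response to binary outcomes is an up-and-down design (Dixon and Mood, 1948). Derman (1957) and Durham and Flournoy (1994) adjust the target response probability with a biased coin, and the damped rules below borrow this device. The finite-run bound uses a telescoping argument similar to that of Gibbs and Candès (2021).

### 2.4 Position of the Present Work

Earlier analyses of plateau search start from a model of the score and predict where the search settles. Here the direction is reversed: the settling of the search is taken as given, and its implications for the score are derived. The dependence between the two tests is kept, and no moments, convergence rate or limiting score are assumed. The critical scale factor, the inequality behind it and the universality theorem appear to be new.

## 3. Plateau Tests for Arbitrary Scores

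### 3.1 Scores, Tests and Reproducibility

All probabilities are conditional on $D$. Let $\xi_1,\xi_2,\ldots$ be independent, identically distributed trees, each recorded together with its bootstrap sample. A *score* is any sequence of real measurable symmetric functions, one for each number of trees. Write $S(A)$ for the score of the trees indexed by a finite set $A$, and $S_T=S(\{1,\ldots,T\})$. OOB accuracy, AUC and squared error are all of this form.

Fix $0<\varepsilon<1$. The left and right plateau tests have pass indicators
$$I_L=\mathbf 1\{|S_B-S_L|\le\varepsilon|S_B|\},\qquad I_R=\mathbf 1\{|S_R-S_B|\le\varepsilon|S_B|\}.$$
Two numbers $x,x'$ are said to *agree* if $|x-x'|\le\varepsilon(|x|+|x'|)$, that is, if their tolerance intervals overlap. The *reproducibility* at size $T$ is
$$\rho_\varepsilon(T)=\mathbb P\big[\,|S_T-S_T'|\le\varepsilon(|S_T|+|S_T'|)\,\big],$$
where $S_T'$ is an independent copy of $S_T$. The subscript is omitted when the tolerance is $\varepsilon$. Throughout,
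$$r=\frac1{\mathrm{sf}},\qquad k=\left\lceil\frac{1}{1-r}\right\rceil\ge2,\qquad \psi(x)=\frac{x\,(x-r)_+}{1-r}.$$
The function $\psi$ is convex and nondecreasing on $[0,1]$, and it is positive exactly when $x>r$.

### 3.2 The Record Statistic

Give each tree a continuous random priority and an independent mark with law $\nu$ on a finite set. Call the tree of highest priority the *leader*. Let the score be determined by the leader's mark, with distinct marks giving scores that do not agree.

Then $\rho(T)=\rho_0:=\sum_a\nu_a^2$ for every $T$, so adding trees never improves reproducibility. Nevertheless, nested forests of sizes $m<N$ have the same leader with probability $m/N$. They pass the test with probability
$$\frac mN+\Big(1-\frac mN\Big)\rho_0 . \tag{1}$$
A pass probability of $1/\mathrm{sf}$ is therefore compatible with arbitrarily poor reproducibility. The next result shows that no higher pass probability is.

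### 3.3 Pass Probabilities and Independent Agreement

Let $1\le m\le rN$, and consider a forest of $N$ trees. A subforest $A$ of size $m$ passes the left-type test if $|S_N-S(A)|\le\varepsilon|S_N|$. It passes the right-type test if $|S_N-S(A)|\le\varepsilon|S(A)|$. Fix either type, and let $h$ be the fraction of the $\binom Nm$ subforests that pass. By exchangeability, the pass probability is $\alpha=\mathbb Eh$.

**Theorem 1 (Nested agreement forces independent agreement).** *For every score,*
$$\psi(\alpha)\le\mathbb E\,\psi(h)\le3\min\{\rho(m),\rho(N)\}^{1/(k+1)} . \tag{2}$$
*If $\mathrm{sf}\ge2$, then in addition*
$$\mathbb E\,\psi(h)\le\rho(m),\qquad \mathbb E\,(2h-1)_+\le\rho(m). \tag{3}$$

See Appendix A.1 for the proof. By (1), the threshold $r$ in $\psi$ cannot be lowered, and the consequence $2\alpha-1\le\rho(m)$ of (3) is attained when $N=2m$.

The theorem controls the random fraction $h$, and not just its mean. This is what allows the two tests to be treated jointly without assuming that they are independent.

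### 3.4 Universality of Out-of-Bag Accuracy

The record statistic looks unlike a forest score, and one might hope that real OOB scores obey a better inequality. They do not.

Consider $n$ rows with labels in $\{-1,+1\}$ and $M$ binary features. In a *stump forest*, tree $t$ draws an ordinary bootstrap sample of size $n$ and an independent uniform variable $Z_t\in(0,1]$. It splits once, on feature $\lceil MZ_t\rceil$. Each leaf outputs its mean in-bag label, or zero if it is empty.

The OOB prediction for a row is $+1$ if the outputs of the trees that omit this row have a positive sum, and $-1$ otherwise. This is a Random Forest of depth one with $m_{\mathrm{try}}=1$ and averaged class probabilities.

**Theorem 2 (Universality of OOB accuracy).** *Let $g_T:(0,1]^T\to[0,\infty)$, $T\ge1$, be bounded symmetric Borel functions, identically zero for all $T>d$. For every $\gamma\in(0,1)$ there are a finite data set and constants $s_0\in[2/5,3/5]$ and $c\in(0,\gamma]$ such that the OOB accuracy of the stump forest satisfies*
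$$\sup_{T\ge1}\ \mathbb P\left[\,\left|\frac{S_T-s_0}{c}-g_T(Z_1,\ldots,Z_T)\right|>\gamma\,\right]\le\gamma .$$

The construction appears in Appendix A.2. Sparse binary features make the forest compute a logical OR, and the labels encode the coefficients of a multilinear polynomial. This polynomial is chosen to undo the averaging over OOB samples. Uniformity over all $T$ is essential, because a stationary distribution depends on every level of the grid.

## 4. Markov Model and the Critical Scale Factor

### 4.1 Update Rules

Fix an integer $T_{-1}\ge1$ and put $T_{j+1}=\lceil\mathrm{sf}\cdot T_j\rceil$. Then $T_j/T_{j+1}\le r$ and $T_j/T_{j+1}\to r$. At level $j\ge0$, a trial grows fresh nested forests with $(L,B,R)=(T_{j-1},T_j,T_{j+1})$.

A *triplet rule* assigns to each outcome $(I_L,I_R)$ the probabilities of shifting right, staying and shifting left. A left shift from level $0$ is replaced by a stay. The resulting shift probabilities at level $j$ are denoted by $p_j^+$ and $p_j^-$.

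Let $\Delta(I_L,I_R)\in[-1,1]$ be the mean step prescribed by the rule, and extend $\Delta$ to $[0,1]^2$ as a function affine in each argument. All rules are assumed *monotone*: $\Delta$ is nonincreasing in each argument, and $\Delta(0,0)>0>\Delta(1,1)$. The polynomial $\Delta(x,x)$ is then strictly decreasing on $[0,1]$, with a unique root $\alpha_*\in(0,1)$.

The *original rule* shifts right when the right test fails. The *modified rule* shifts right when both tests fail. Both shift left when both tests pass, and otherwise stay. The *right-test rule* shifts right or left according to whether the right test fails or passes. Each rule can be *damped* by executing its left shifts only with probability $\theta\in(0,1]$. Unless damping is mentioned, $\theta=1$.

| Rule | $\Delta(x,y)$ | $1/\alpha_*$ | $1/\alpha_*$ at $\theta=1$ |
|---|---|---|---|
| Original | $1-y-\theta xy$ | $(1+\sqrt{1+4\theta})/2$ | $(1+\sqrt5)/2$ |
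| Modified | $(1-x)(1-y)-\theta xy$ | $1+\sqrt\theta$ | $2$ |
| Right-test | $1-y-\theta y$ | $1+\theta$ | $2$ |

*Table 1: Mean steps and critical scale factors.*

The undamped roots $(\sqrt5-1)/2$ and $1/2$ occur in Dukhovny and Lange (2026) as equilibrium pass probabilities in the limit $\mathrm{sf}\to1$. Their reciprocals acquire a different meaning below.

### 4.2 Drift Bounds

Let $a(j)=\mathbb E\,\Delta(I_L,I_R)$ be the prescribed drift at level $j$.

**Proposition 3 (Drift bounds).** *For every score, every rule and every level,*
$$a(j)\ge\Delta(r,r)-12(\mathrm{sf}-1)\,\rho(B)^{1/(k+1)} . \tag{4}$$
*At $\mathrm{sf}=2$, the original rule and the damped right-test rule satisfy, respectively,*
$$4a(j)\ge1-3\rho(B)-2\rho(L), \tag{5}$$
$$2a(j)\ge1-\theta-(1+\theta)\rho(B). \tag{6}$$

These bounds are derived in Appendix A.3. When $\Delta(r,r)>0$, the search drifts upward at every level where reproducibility is very poor. It therefore cannot be stationary on such levels alone.

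### 4.3 The Critical Scale Factor

**Theorem 4 (Critical scale factor).** *Fix a monotone triplet rule.*

*(a) If $\mathrm{sf}>1/\alpha_*$, then for every score, every tolerance and every stationary distribution $\pi$,*
$$\mathbb E_\pi\,\rho(B)\ge\left(\frac{\Delta(r,r)}{12(\mathrm{sf}-1)}\right)^{k+1}>0 .$$

*(b) If $1<\mathrm{sf}\le1/\alpha_*$, fix any $\delta>0$, $\Lambda\ge1$ and $T^\circ\geq 1$. There are a finite data set and a tolerance $\varepsilon$ for which the search, run on the OOB accuracy of the stump forest, has a unique stationary distribution $\pi$, and*
$$\mathbb E_\pi\,\rho_{\Lambda\varepsilon}(B)\le\delta,\qquad \pi(B\le T^\circ)\le\delta .$$

Appendix A.4 proves both parts. The parameter $\Lambda$ shows that the failure in (b) is not cured by relaxing the definition of agreement by a constant factor. The parameter $T^\circ$ shows that it is not an effect of the lower boundary: the search can settle at arbitrarily large forests that remain irreproducible.

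Table 1 also supplies a repair. At a given scale factor, the damped original rule has a guarantee exactly when $\theta<\mathrm{sf}(\mathrm{sf}-1)$. The damped modified rule has one exactly when $\theta<(\mathrm{sf}-1)^2$. At $\mathrm{sf}=1.5$, these conditions read $\theta<3/4$ and $\theta<1/4$.

### 4.4 Evaluating the Guarantee

The general constant in Theorem 4(a) is very small and has not been optimized. For $\mathrm{sf}\ge2$, nearly sharp values are available. The infima below range over all tree distributions, scores, tolerances and stationary distributions.

**Theorem 5 (Worst-case reproducibility).**

*(a) For the original rule with $\mathrm{sf}=2$,*
$$\frac15\le\inf\,\mathbb E_\pi\Big[\tfrac35\rho(B)+\tfrac25\rho(L)\Big]\le\sqrt5-2\approx0.236 .$$

*(b) For the modified rule with $\mathrm{sf}\ge2$,*
$$\frac{\mathrm{sf}-2}{4(\mathrm{sf}-1)}\le\inf\,\mathbb E_\pi\Big[\tfrac12\rho(B)+\tfrac12\rho(L)\Big]\le\frac{\mathrm{sf}-2}{2(\mathrm{sf}-1)} .$$

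*(c) For the damped right-test rule with $\mathrm{sf}=2$,*
$$\inf\,\mathbb E_\pi\,\rho(B)=\frac{1-\theta}{1+\theta}.$$

*All three statements remain true if the infimum is restricted to the OOB accuracy of stump forests.*

The matching arguments are in Appendix A.5. The two published rules can thus certify only a modest probability of agreement. Damping removes this limitation. For example, the right-test rule with doubling and $\theta=1/39$ guarantees stationary reproducibility $0.95$ for every score, and this value cannot be improved.

### 4.5 Finite Runs with Changing Hyperparameters

The drift bounds hold trial by trial, so the positive results require neither stationarity nor stabilized hyperparameters. Suppose that each trial chooses its other hyperparameters by an arbitrary randomized function of the past, and then grows fresh trees. Let $J_t$ be the level of trial $t$, and let $\rho_t$ be the reproducibility function of its configuration.

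**Proposition 6 (Finite-run guarantee).** *Fix a number of trials $N$ and $\delta\in(0,1)$, and put*
$$e_N=\frac{J_N-J_0}{N}+\sqrt{\frac{2\log(1/\delta)}{N}} .$$
*With probability at least $1-\delta$,*
$$\frac1N\sum_{t<N}\rho_t(B_t)\ge\left(\frac{(\Delta(r,r)-e_N)_+}{12(\mathrm{sf}-1)}\right)^{k+1}.$$
*On the same event, at $\mathrm{sf}=2$, the original rule and the damped right-test rule satisfy, respectively,*
$$\frac1N\sum_{t<N}\frac{3\rho_t(B_t)+2\rho_t(L_t)}5\ge\frac{1-4e_N}5,\qquad \frac1N\sum_{t<N}\rho_t(B_t)\ge\frac{1-\theta-2e_N}{1+\theta}.$$

A short martingale argument in Appendix A.6 gives the result. Since $e_N$ is observed, these are confidence bounds for reproducibility that can be read from the HPO trace without training any replicate forest.

## 5. Discussion

The scale factor does more than set the resolution of the grid. It fixes the fraction of trees shared by neighboring forests, and hence how often a test can pass without any averaging having taken place. A stationary rule certifies reproducibility only if the pass probability it targets exceeds this fraction.

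This gives the asymmetry of the original rule a precise benefit. Treating the mixed outcome $(I_L,I_R)=(1,0)$ as a right shift lowers the critical scale factor from $2$ to the golden ratio. On the doubling grid, this is the difference between having a guarantee and having none.

When the Gaussian model is accurate, damping changes only a constant. For the damped original rule, the balance equation of Dukhovny and Lange (2026) becomes
$$1-F_0(y)=\theta F_0(y)F_0(y/\sqrt{\mathrm{sf}}),\qquad F_0=2\Phi-1,$$
and their approximate stationary center is proportional to $y^2\varepsilon^{-2}$. At $\mathrm{sf}=1.5$, taking $\theta=1/2$ moves the root from about $0.93$ to about $1.16$. Crossing the threshold in this way costs roughly $1.6$ times as many trees.

The counterexamples are worst cases and are not offered as descriptions of typical data. They use very large data sets, accuracy near $1/2$ and very small tolerances. A small tolerance is unavoidable, since a score confined to $[1/4,1]$ always has reproducibility at least a constant multiple of $\varepsilon$. The examples do not contradict asymptotic models for a fixed data set, but they show that such a model is a substantive assumption below the critical scale factor.

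The guarantees have limits as well. They concern averages over the run, rather than the single trial with the best score. They address dependence on the seed, rather than distance from the infinite forest. Finally, the counterexamples average class probabilities, and no claim of sharpness is made for the subclass of hard majority votes.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

The first inequality in (2) is Jensen's inequality. The rest is proved in three steps.

**Step 1: cells.** Put $\Gamma=(1+\varepsilon)/(1-\varepsilon)$. Two numbers agree exactly when both are zero or their ratio lies in $[\Gamma^{-1},\Gamma]$. For either type of test, a passing subforest agrees with the full forest. Two passing subforests also agree with each other: their ratios to $S_N$ lie in an interval whose endpoints have ratio $\Gamma$, or else all three scores vanish.

Partition $\mathbb R$ into the cells $\{0\}$ and $\pm[\Gamma^i,\Gamma^{i+1})$, $i\in\mathbb Z$. Points in the same cell agree, so
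$$\sum_C\mathbb P[S_T\in C]^2\le\rho(T). \tag{7}$$
Let $C^+$ be the union of $C$ and its two neighboring cells, with $\{0\}^+=\{0\}$. Any number that agrees with a point of $C$ lies in $C^+$. Each number lies in at most three of the sets $C^+$.

**Step 2: passing subforests with no common tree.** We find deterministic $m$-element sets $A^{(1)},\ldots,A^{(k)}$ with empty intersection such that the event $\mathcal E$ that all of them pass satisfies
$$\mathbb P[\mathcal E]\ge\mathbb E\,\psi(h). \tag{8}$$

Put $\ell=N-m$, so that $k\ell\ge k(1-r)N\ge N$. Arrange the $N$ trees on a cycle. For $x\in\{1,\ldots,N\}$, let $A_x$ be the complement of the arc $\{x+1,\ldots,x+\ell\}$. Let $I_x$ be its pass indicator, and put $\bar I=N^{-1}\sum_xI_x$.

For each $a\in\{1,\ldots,\ell\}$, form the list
$$x_{a,i}=\min\{a+(i-1)\ell,\ N\},\qquad i=1,\ldots,k .$$
Consecutive entries differ by at most $\ell$, the first entry is $a$, and $x_{a,k}+\ell\ge a+N$. The corresponding arcs therefore cover the cycle, and the sets $A_{x_{a,i}}$ have empty intersection. Let $\mathcal E_a$ be the event that all of these sets pass.

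Each $x<N$ occurs in at most one list, determined by its residue modulo $\ell$. Hence, if $I_N=1$, each of the $N(1-\bar I)$ failing positions spoils at most one of the $\ell$ lists. This gives
$$\sum_{a=1}^\ell\mathbf 1_{\mathcal E_a}\ge I_N\,(N\bar I-m)_+ .$$
The law of $(I_x)$ is invariant under rotations, so $I_N$ may be replaced by $\bar I$ in the expectation of the right side. Thus
$$\frac1\ell\sum_a\mathbb P[\mathcal E_a]\ge\mathbb E\,\frac{\bar I\,(\bar I-m/N)_+}{1-m/N}\ge\mathbb E\,\psi(\bar I)\ge\mathbb E\,\psi(h).$$
The second inequality holds because $(x-u)_+/(1-u)$ is nonincreasing in $u$ for $x\le1$, and $m/N\le r$. The third is Jensen's inequality, since averaging $\bar I$ over all permutations of the trees gives $h$. Some list therefore satisfies (8).

**Step 3: from $\mathcal E$ to reproducibility.** Finner's inequality (Finner, 1992) gives the following. If events $F_1,\ldots,F_k$ are determined by subsets of a family of independent variables, and each variable belongs to at most $k-1$ of these subsets, then
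$$\mathbb P\Big[\bigcap_iF_i\Big]\le\prod_i\mathbb P[F_i]^{1/(k-1)} .$$

Let $X$ be either $S_N$ or $S(A^{(1)})$. Put $c_C=\mathbb P[X\in C]$ and $b_C=\mathbb P[S_m\in C^+]$, so that $\sum_Cb_C\le3$. On $\mathcal E\cap\{X\in C\}$, all $k$ subforest scores lie in $C^+$. Consequently,
$$\mathbb P[\mathcal E,\ X\in C]\le\min\big\{c_C,\ b_C^{k/(k-1)}\big\}\le c_C^{2/(k+1)}\,b_C^{k/(k+1)} .$$
Summing over $C$ and applying Hölder's inequality gives
$$\mathbb P[\mathcal E]\le3\Big(\sum_Cc_C^2\Big)^{1/(k+1)} .$$
Together with (7) and (8), the two choices of $X$ prove (2).

If $\mathrm{sf}\ge2$, then $k=2$ and the sets $A^{(1)},A^{(2)}$ are disjoint. Their scores are independent and agree on $\mathcal E$, so $\mathbb P[\mathcal E]\le\rho(m)$. This proves the first bound in (3).

For the second, let $I,I'$ be the pass indicators of two disjoint subforests. Averaging the inequality $II'\ge I+I'-1$ over all permutations of the trees shows that $\mathbb E(2h-1)_+\le\mathbb E[II']\le\rho(m)$. ∎

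### A.2 Proof of Theorem 2

Put $q=e^{-1}$. For a forest of $T$ trees, let $N_f$ be the number of trees that split on feature $f$, and define
$$\omega^{(T)}_f=1-(1-q)^{N_f}.$$
For large $n$, this is approximately the probability that a given row is OOB for at least one such tree. Let $e_f$ denote the $f$th unit vector.

**Step 1: a polynomial representation.** We show that for every $\eta\in(0,1)$ there are $M$ and a multilinear polynomial $G$ in $M$ variables, with rational coefficients, such that $G(0)=0$, $G(e_f)>0$ for all $f$, and
$$\sup_T\ \mathbb P\big[\,|G(\omega^{(T)})-g_T(Z_1,\ldots,Z_T)|>\eta\,\big]\le\eta . \tag{9}$$
We may assume $d\ge1$. Let $\bar g\ge1$ bound all the functions $g_T$.

The sequences $\big((m+1)^dz^m\big)_{m\ge0}$, for $z\in[1-q,1)$, span a dense subspace of the space of null sequences with the supremum norm. Indeed, suppose that a summable sequence $(b_m)$ annihilates all of them. Then $\sum_mb_m(m+1)^dz^m$ is analytic in the unit disc and vanishes on an interval, so $b=0$. Density follows from the Hahn–Banach theorem.

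We can therefore choose finitely many $c_l\in\mathbb R$ and $u_l\in(0,1]$ such that $\lambda(m)=\sum_lc_l(1-qu_l)^m$ satisfies
$$\sup_{m\ge0}\ (m+1)^d\,\big|\lambda(m)-\mathbf 1\{m=0\}\big|\le\frac{\eta}{3d\bar g}. \tag{10}$$
This choice does not depend on $M$.

For a nonempty set $U\subseteq\{1,\ldots,M\}$, let $g(U)$ be the average of $g_{|U|}$ over the cube $\prod_{f\in U}\big((f-1)/M,\,f/M\big]$. By symmetry, the order of the factors is irrelevant. Define
$$G_0(\omega)=\sum_{1\le|U|\le d}g(U)\prod_{f\in U}\frac{\omega_f}q\ \sum_lc_l\prod_{f\notin U}(1-u_l\omega_f).$$
This polynomial is multilinear, with $G_0(0)=0$ and $G_0(e_f)=g(\{f\})\lambda(0)/q\ge0$. Two estimates are needed.

First, suppose that the trees use distinct features, forming a set $W$. Then $\omega^{(T)}=q\mathbf 1_W$, and
$$G_0(q\mathbf 1_W)=\sum_{U\subseteq W,\ 1\le|U|\le d}g(U)\,\lambda(|W|-|U|).$$
For each of the at most $d$ possible sizes $s$, the number of sets $U$ is $\binom{m+s}s\le(m+1)^d$, where $m=|W|-s$. Hence (10) gives
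$$|G_0(q\mathbf 1_W)-g(W)|\le\eta/3 .$$
This includes the case $|W|>d$, in which $g(W)=0$.

Second, suppose that the trees use exactly $w\ge d$ different features, with arbitrary repetitions. Every nonzero coordinate of $\omega^{(T)}$ lies in $[q,1]$. With $z=\max_l(1-qu_l)<1$, we obtain
$$|G_0(\omega^{(T)})|\le\bar g\,q^{-d}(w+1)^d\,z^{w-d}\sum_l|c_l| .$$
Choose $w_0>d$, independently of $M$, so that the right side is at most $\eta/3$ for all $w\ge w_0$.

Now let $M$ be a large power of two. With probability at least $1-\eta/2$, the first $w_0$ trees use distinct features. By martingale convergence, for each $T\le d$, the cube average is within $\eta/3$ of $g_T(Z_1,\ldots,Z_T)$ with probability at least $1-\eta/2$. On these events, the first estimate covers $T\le w_0$ and the second covers $T>w_0$. The total error is at most $2\eta/3$.

Finally, add a small positive multiple of $\sum_f\omega_f$ to $G_0$, and round the coefficients to rationals while keeping the constant term zero. This can be done so that all values at the $e_f$ are positive and the change on $[0,1]^M$ is at most $\eta/3$. This proves (9).

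**Step 2: the data set.** The products $\prod_{f\in V}(1-\omega_f)$ form a basis of the multilinear polynomials, and $G(0)=0$. Hence
$$G(\omega)=\sum_{V\ne\emptyset}v_V\Big(1-\prod_{f\in V}(1-\omega_f)\Big)$$
with rational coefficients $v_V$. Choose a positive integer $A$ such that every $Av_V$ is an integer, and put $K=\sum_V|Av_V|$. For an integer $H\ge1$, form a block with the following rows:

- for each $V$, exactly $|Av_V|$ *active* rows with feature vector $\mathbf 1_V$ and label $\operatorname{sign}v_V$;
- $H$ zero rows with label $+1$, and $H+K+1$ zero rows with label $-1$.

The block has $n_0=2H+2K+1$ rows. The data set consists of $b$ copies of it, so $n=bn_0$. Let $s_0$ be the fraction of negative labels, and put $c=A/n_0$. As $H\to\infty$, we have $s_0\to1/2$ and $c\to0$.

Within a block, the rows whose feature $f$ equals one have label sum $AG(e_f)\ge1$. Their mean label is therefore at least $1/K$. The remaining rows number between $2H$ and $n_0$, and their label sum lies in $[-(2K+1),-1]$.

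Put $\tau=(2K+1)/H$ and $\tau_0=1/(2n_0)\le\tau$. Call a tree *regular* if it outputs at least $1/(2K)$ when its feature equals one, and a value in $[-\tau,-\tau_0]$ otherwise. By the law of large numbers, the probability $\beta_b$ that a tree is irregular tends to zero as $b\to\infty$ with $H$ fixed.

**Step 3: the forest computes an OR.** Let $\tilde y_i=+1$ if some tree that omits row $i$ splits on a feature equal to one in that row, and let $\tilde y_i=-1$ otherwise. We compare $\tilde y_i$ with the OOB prediction $\hat y_i$.

Condition on the set of trees that omit row $i$, and let $m$ be its size. If $m=0$, both predictions are $-1$. Otherwise, let $Y$ be the fraction of these trees that are irregular. Let $X$ be the fraction whose feature equals one in row $i$.

A row is OOB for a given tree with probability $q_n=(1-1/n)^n\ge1/4$. Markov's inequality therefore gives
$$\mathbb P[Y>\tau_0/2]\le8\beta_b/\tau_0 .$$
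Suppose that $Y\le\tau_0/2$. If $X=0$, the mean output is at most $-\tau_0(1-Y)+Y\le0$, so $\hat y_i=\tilde y_i$. If $X>0$, the mean output is at least $(X-Y)/(2K)-\tau-Y$. The predictions can then differ only if $0<X\le4K\tau$.

For a zero row, $X$ is always zero. For an active row, $mX$ is binomial with some success probability $\sigma\ge1/M$. We claim that
$$\mathbb P[0<X\le x]\le4Mx\qquad\text{for all }x>0 .$$
This is trivial if $x>\sigma/2$. Otherwise the event requires $m\ge1/x$, and Chebyshev's inequality bounds its probability by $4/(m\sigma)\le4Mx$.

Let $\tilde S_T$ be the accuracy of $\tilde y$. The active rows form a fraction $K/n_0=cK/A$ of the data. Therefore, uniformly in $T$,
$$\mathbb E|S_T-\tilde S_T|\le c\,\frac{16MK^2\tau}{A}+\frac{8\beta_b}{\tau_0}. \tag{11}$$

**Step 4: concentration over rows.** For $v_V\ne0$, let $F_V$ be the fraction of rows with feature vector $\mathbf 1_V$ for which $\tilde y_i=+1$. Counting correct predictions gives
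$$\tilde S_T=s_0+c\sum_Vv_VF_V .$$
Given $Z_1,\ldots,Z_T$, the mean of $F_V$ is $1-(1-q_n)^{N_V}$, where $N_V=\sum_{f\in V}N_f$.

Two distinct rows are both in one bootstrap sample with probability
$$1-2q_n+(1-2/n)^n\le(1-q_n)^2 .$$
The indicators averaged in $F_V$ thus have nonpositive conditional covariances. There are at least $b$ of them, so the conditional variance of $F_V$ is at most $1/(4b)$. Moreover,
$$\sup_{N\ge0}\big|(1-q_n)^N-(1-q)^N\big|\to0\quad\text{as }n\to\infty,\qquad (1-q)^{N_V}=\prod_{f\in V}\big(1-\omega_f^{(T)}\big).$$
It follows that $\sup_T\mathbb E|\tilde S_T-s_0-cG(\omega^{(T)})|\to0$ as $b\to\infty$.

To finish, apply Step 1 with $\eta=\gamma/2$, which fixes $M$, $A$ and $K$. Choose $H$ so large that $s_0\in[2/5,3/5]$, $c\le\gamma$ and $16MK^2\tau/A\le\gamma^2/8$. By (11) and Step 4, for large $b$,
$$\sup_T\mathbb E\big|S_T-s_0-cG(\omega^{(T)})\big|\le c\gamma^2/4 .$$
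Markov's inequality and (9) complete the proof. ∎

### A.3 Proof of Proposition 3

Let $h_L$ be the passing fraction in Theorem 1 for the left-type test with $(m,N)=(L,B)$. Define $h_R$ in the same way for the right-type test with $(m,N)=(B,R)$.

Permuting the first $B$ trees leaves $I_R$ unchanged, and the average of $I_L$ over these permutations is $h_L$. Since $\Delta$ is affine in its first argument,
$$a(j)=\mathbb E\,\Delta(h_L,I_R). \tag{12}$$
The partial derivatives of $\Delta$ lie in $[-2,0]$. Also $\mathbb E\Delta(r,I_R)=\mathbb E\Delta(r,h_R)$, because $\mathbb EI_R=\mathbb Eh_R$. Hence
$$a(j)\ge\mathbb E\,\Delta(r,I_R)-2\,\mathbb E(h_L-r)_+\ge\Delta(r,r)-2\,\mathbb E(h_R-r)_+-2\,\mathbb E(h_L-r)_+ .$$
We have $(x-r)_+\le(\mathrm{sf}-1)\psi(x)$. Both comparisons involve the size $B$, so (2) bounds each of the last two expectations by $3(\mathrm{sf}-1)\rho(B)^{1/(k+1)}$. This proves (4).

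Now let $\mathrm{sf}=2$ and $\alpha_R=\mathbb EI_R$. By (3),
$$\alpha_R\le\tfrac12(1+\rho(B)),\qquad \mathbb E[h_LI_R]\le\tfrac12\alpha_R+\tfrac12\mathbb E(2h_L-1)_+\le\tfrac12\alpha_R+\tfrac12\rho(L).$$
For the original rule, (12) gives $a(j)=1-\alpha_R-\mathbb E[h_LI_R]$, and (5) follows. For the damped right-test rule, $a(j)=1-(1+\theta)\alpha_R$, and (6) follows. ∎

### A.4 Proof of Theorem 4

**Part (a).** Stationarity of the mass of $\{0,\ldots,j\}$ gives $\pi_jp_j^+=\pi_{j+1}p_{j+1}^-$. Summing over $j$ and using $p_0^-=0$ shows that the actual mean step is zero. Suppressing left shifts at level $0$ can only increase the step, so
$$\sum_j\pi_j\,a(j)\le0 . \tag{13}$$
By (4) and Jensen's inequality,
$$\Delta(r,r)\le12(\mathrm{sf}-1)\big(\mathbb E_\pi\rho(B)\big)^{1/(k+1)} .$$
The left side is positive when $r<\alpha_*$, which proves (a).

Part (b) uses the following lemma, which also gives the upper bounds in Theorem 5. Write $\Delta_{xy}$ for the constant mixed derivative of $\Delta$.

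**Lemma 7 (Record data sets).** *Let $\nu$ have full support on $\{0,\ldots,Q-1\}$, and put $\rho_0=\sum_a\nu_a^2$. Suppose that*
$$\bar\alpha:=r+(1-r)\rho_0>\alpha_*,$$
*and that either $\nu$ is uniform or $\Delta_{xy}\le0$. For every $\delta>0$ and $\Lambda\ge1$, there are a data set and a tolerance for which the search on stump-forest OOB accuracy has a unique stationary distribution $\pi$, and*
$$\mathbb E_\pi\rho_{\Lambda\varepsilon}(B)\le\rho_0+\delta,\qquad\mathbb E_\pi\rho_{\Lambda\varepsilon}(L)\le\rho_0+\delta .$$
*If $\nu$ is uniform and $1/Q<\alpha_*$, one can also require $\pi(B\le T^\circ)\le\delta$ for any prescribed $T^\circ$.*

*Proof.* Fix levels $0\le j_0<j^\dagger$. Let each $Z_t$ encode a uniform priority and independent marks with law $\nu$, indexed by $-1,\ldots,j_0$. For $-1\le j\le j^\dagger$, let $g_{T_j}$ be the mark with index $\min\{j,j_0\}$ of the leader among the first $T_j$ trees. Put $g_T=0$ for all other $T$, and also on the null set where priorities tie.

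*The ideal chain.* First consider the chain in which a test passes exactly when the two values of $g$ are equal. Denote its transition probabilities by $\tilde p_j^\pm$.

At every level, the three values of $g$ all vanish with probability at least $\nu_0^3$. Thus
$$\tilde p_j^-\ge c_0:=|\Delta(1,1)|\,\nu_0^3>0\qquad(j\ge1),$$
and every ratio $\tilde p_j^+/\tilde p_{j+1}^-$ is at most $1/c_0$.

For $j_0<j<j^\dagger$, the transition probabilities do not depend on $j^\dagger$. The leader is retained in the left and right comparisons independently, with probabilities $T_{j-1}/T_j$ and $T_j/T_{j+1}$. Distinct leaders have independent marks. With $\rho_3=\sum_a\nu_a^3\ge\rho_0^2$, it follows that as $j\to\infty$,
$$\mathbb EI_L,\ \mathbb EI_R\to\bar\alpha,\qquad\mathbb E[I_LI_R]\to\bar\alpha^2+(1-r)^2(\rho_3-\rho_0^2).$$
The transition probabilities therefore converge, and the limiting drift is
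$$\Delta(\bar\alpha,\bar\alpha)+\Delta_{xy}(1-r)^2(\rho_3-\rho_0^2)\le\Delta(\bar\alpha,\bar\alpha)<0 .$$
Here we used that $\rho_3=\rho_0^2$ when $\nu$ is uniform. For $j\ge j^\dagger+2$, both tests always pass, and the drift is $\Delta(1,1)<0$.

Consequently, there are $j_1>j_0$ and $\lambda<1$, both independent of $j^\dagger$, such that
$$\tilde p_j^+/\tilde p_{j+1}^-\le\lambda\qquad\text{for all }j\ge j_1\text{ outside }\{j^\dagger-1,\ j^\dagger,\ j^\dagger+1\}.$$
The weights $\prod_{i<j}\tilde p_i^+/\tilde p_{i+1}^-$ are summable. Since every $\tilde p_j^-$ with $j\ge1$ is positive, local balance shows that they define the unique stationary distribution $\tilde\pi$. Moreover,
$$\tilde\pi_j\le c_0^{-3}\lambda^{j-j_1-3}\qquad(j\ge j_1).$$
Choose $j^\dagger$ so large that $\sum_{j>j^\dagger}\tilde\pi_j\le\delta/2$. At each level $j\le j^\dagger$, two independent copies of $g_B$, or of $g_L$, coincide with probability $\rho_0$. The stationary averages of these coincidence probabilities are thus at most $\rho_0+\delta/2$.

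Suppose in addition that $\nu$ is uniform and $1/Q<\alpha_*$. At levels $j<j_0$, the three values of $g$ use different marks and are independent and uniform. The tests are then independent with pass probability $1/Q$, and the drift is $\Delta(1/Q,1/Q)>0$.

Hence $\tilde p_j^+/\tilde p_{j+1}^-$ equals a constant $\lambda_0>1$ for $0\le j\le j_0-2$. This gives $\tilde\pi_j\le\lambda_0^{-(j_0-1-j)}$ for $j<j_0$. Choosing $j_0$ large, before choosing $j^\dagger$, ensures that $\tilde\pi(B\le T^\circ)\le\delta/2$.

*Transfer to OOB accuracy.* Apply Theorem 2 to $g$ with $\gamma\le1/(32\Lambda)$, and set $\varepsilon=c/(4\Lambda)$. Consider two scores $S,S'$ that both satisfy the approximation in that theorem. They lie in $[1/4,1]$.

- If their values of $g$ are equal, then $|S-S'|\le2c\gamma\le\varepsilon/4\le\varepsilon\min\{S,S'\}$. Either test passes.
- If their values of $g$ differ, then $|S-S'|\ge c(1-2\gamma)>c/2\ge\Lambda\varepsilon(S+S')$. Either test fails, and the scores do not agree at tolerance $\Lambda\varepsilon$.

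Uniformly over levels, the true transition probabilities are therefore within $3\gamma$ of the ideal ones. Likewise, $\rho_{\Lambda\varepsilon}(T)$ is within $2\gamma$ of the ideal coincidence probability.

Let $\gamma\to0$ with $j_0$ and $j^\dagger$ fixed. Since $\tilde p_j^-\ge c_0$, the ratios $p_j^+/p_{j+1}^-$ converge uniformly to the ideal ratios. For small $\gamma$, they are at most $(1+\lambda)/2<1$ for all $j\ge\max\{j_1,j^\dagger+2\}$. The true chain thus has a unique stationary distribution, which converges to $\tilde\pi$ in total variation by dominated convergence. A sufficiently small $\gamma$ proves the lemma. ∎

**Part (b).** Here $r\ge\alpha_*$. Take $\nu$ uniform with $1/Q<\min\{\alpha_*,\delta/2\}$. Then $\bar\alpha>r\ge\alpha_*$, including in the critical case. Lemma 7 with $\delta/2$ in place of $\delta$ gives the claim. ∎

### A.5 Proof of Theorem 5

The lower bounds in (a) and (c) follow by averaging (5) and (6) and using (13).

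For the modified rule, $a(j)=1-\alpha_L-\alpha_R$, where $\alpha_L$ and $\alpha_R$ are the two pass probabilities at level $j$. Thus (13) gives $\mathbb E_\pi[(\alpha_L+\alpha_R)/2]\ge1/2$. By (3) and the convexity and monotonicity of $\psi$,
$$\mathbb E_\pi\frac{\rho(L)+\rho(B)}2\ge\mathbb E_\pi\frac{\psi(\alpha_L)+\psi(\alpha_R)}2\ge\psi(1/2)=\frac{\mathrm{sf}-2}{4(\mathrm{sf}-1)} .$$

For the upper bounds, all three rules have $\Delta_{xy}\le0$. Every $\rho_0\in(0,1)$ equals $\sum_a\nu_a^2$ for some law of full support on a finite set, by interpolation between a uniform law and a point mass. Lemma 7 with $\Lambda=1$ therefore applies whenever
$$\frac{\alpha_*-r}{1-r}<\rho_0<1 .$$
Let $\rho_0$ decrease to the left endpoint, and let $\delta\to0$. In the three cases this endpoint is
$$\sqrt5-2,\qquad\frac{\mathrm{sf}-2}{2(\mathrm{sf}-1)},\qquad\frac{1-\theta}{1+\theta},$$
respectively. All the examples are OOB accuracies of stump forests. ∎

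### A.6 Proof of Proposition 6

Let $\mathcal F_t$ contain the history before trial $t$ and the hyperparameters chosen for that trial. Let $a_t$ be the prescribed drift given $\mathcal F_t$. The trees are fresh, so Proposition 3 applies conditionally, with $\rho_t$ in place of $\rho$. Also,
$$a_t\le\mathbb E[J_{t+1}-J_t\mid\mathcal F_t].$$
The increments $J_{t+1}-J_t$ lie in $[-1,1]$. The Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
$$\sum_{t<N}a_t\le J_N-J_0+\sqrt{2N\log(1/\delta)}=Ne_N .$$
Substituting (4) and applying Jensen's inequality yields the first bound. Substituting (5) and (6) yields the other two. ∎
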